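\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Inf}{\operatorname{Inf}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\term}[1]{\textbf{\emph{#1}}}

\begin{document}
\title{Adoption versus Ambivalence in Randomly Seeded Social Networks without Opinion Leaders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In the threshold model of Apt and Markakis, the product that a node adopts may depend on the order of adoptions. We determine how much of this dependence is needed to reach a given level of adoption. We assume that the number $k\ge3$ of products is fixed, that the initial adopters hold independent uniformly random products, that all other nodes are offered all products, and that the influence of any single initial adopter tends to zero.

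Under these assumptions we find the exact asymptotic trade-off over all graphs, weights and thresholds. In particular, if almost all nodes adopt, then each of the $k$ products wins, under its most favourable order, at least half of the market in expectation. We also characterize the optimal networks at adoption levels strictly between $0$ and $1$, and show that the largest expected fraction of nodes with an unavoidable product tends to $1/e$ as $k$ grows. The main tool is a sharp comparison theorem for increasing low-influence Boolean functions evaluated on the parts of a random partition.
\end{abstract}

\section{Introduction}

\subsection{Background}

In a threshold model of diffusion \cite{Gra78,KKT03}, a node buys a product once enough of its neighbours have done so. Competition between products has been studied from the viewpoint of seed selection \cite{BFO10}, of games between firms \cite{GK12} and of games between consumers \cite{SA15}. Apt and Markakis \cite{AM11,AM14} isolated a more basic issue. When several products spread at once, the initial adopters need not determine the result, because the order of adoptions matters. They showed that the uniqueness of the outcome and the maximum spread of a product can be computed efficiently. In contrast, it is co-NP-complete to decide whether a node must adopt some product, or a given one.

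These results test a given instance. They do not tell us whether wide adoption and a unique outcome are compatible in a typical one. High thresholds give uniqueness but leave nodes without a product, and low thresholds do the opposite. One way to have both is to let every node copy a single initial adopter, that is, to rely on opinion leaders, whose role in real markets is disputed \cite{WD07}. We ask what can be achieved without them. As in work on random networks, e.g.~\cite{Lel12}, our initial condition is random. The network, however, is arbitrary. Since it can simulate any monotone circuit, it may aggregate the initial choices in very complicated ways.

The closest results come from social choice and the analysis of Boolean functions. Kalai \cite{Kal02} made Arrow's theorem quantitative by taking the votes to be random. Borell's Gaussian inequality \cite{Bor85} and the invariance principle \cite{MOO10} give sharp bounds on the correlation of \emph{two} low-influence functions; see also \cite{DMR09}. In our setting they bound from below the probability that two given products can both reach a node. Isaksson and Mossel \cite{IM12} and Neeman \cite{Nee14} extended Borell's inequality to many \emph{positively} correlated inputs.

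Our question concerns $k$ negatively correlated inputs, the sets of initial adopters of the $k$ products. Any $k-1$ of these sets determine the last one. The multi-function invariance principle of \cite{Mos10} excludes such distributions, and for general functions it fails on them because of arithmetic obstructions; see \cite{BKM22}.

\subsection{Contributions}

We call the initial adopters \emph{seeds} and the other nodes \emph{consumers}. The \emph{ambivalence} of a network is the expected number of products, beyond the first, that an average consumer can end up with. A \emph{poll} is the simplest kind of network: every consumer listens directly to all seeds and to nobody else.

Our main technical result (Section~\ref{sec:possible}) compares any consumer on whom all seeds have small influence with a consumer in a poll. It holds for $k\ge3$ products, arbitrary product lists, arbitrary fixed seed probabilities and every supermodular cost of the set of products the consumer can end up with.

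We then consider networks in which the products are treated symmetrically. For fixed $k\ge3$, and up to errors that vanish with the influences, we prove the following.
\begin{itemize}
\item If an expected fraction $\alpha$ of the consumers adopts, then the ambivalence is at least $k\Psi^{-1}(\alpha)-\alpha$, for an explicit Gaussian function $\Psi$. Polls attain this bound. At $\alpha=1$ the expected maximum spread of \emph{every} product is at least half of the market (Section~\ref{sec:tradeoff}).
\item For $0<\alpha<1$ the bound is attained only if almost all consumers behave as in a weighted poll (Section~\ref{sec:optimal}).
\item The largest expected fraction of consumers with an unavoidable product is less than $1$, and tends to $1/e$ as $k\to\infty$. For two products it equals $1$ (Section~\ref{sec:unavoidable}).
\end{itemize}
In Section~\ref{sec:leaders} we extend the comparison to all networks, by conditioning on a bounded number of seeds.

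The constant $\frac12$ is out of reach of the known two-function bounds when $k$ is large. Indeed, there are $k$ pairwise independent events of probability $1/(k-1)$ of which at least one always occurs: let all occur with probability $(k-1)^{-2}$, and a uniformly chosen one otherwise.

The proof has two ingredients. The first is that, for \emph{increasing} functions, a little noise has a small effect on the joint law of all $k$ values, although the distribution is degenerate. We derive this from the extremal property of mutually exclusive variables \cite{DD99}, in the spirit of Newman's covariance bounds \cite{New84}. The second is a martingale argument. It follows the method of Mossel and Neeman \cite{MN15} in the discrete form of \cite{DMN16}, and adapts the Hessian computation of \cite{Nee14} to negative correlations and supermodular costs. Our use of a martingale to study near-equality follows Eldan \cite{Eld15}.

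\section{Preliminaries}

We recall the model of \cite{AM11}. We are given a directed graph with nonnegative edge weights, of total at most $1$ into each node, and a set $P=\{1,\dots,k\}$ of products. Each node $i$ has a threshold $\theta(i)\in(0,1]$ and a nonempty list $p(i)\subseteq P$. It has \term{adopted} $t$ if $p(i)=\{t\}$. If $|p(i)|\ge2$, it \term{can adopt} $t\in p(i)$ when it has no incoming edges, or when the edges coming from adopters of $t$ have total weight at least $\theta(i)$. Adoptions are irreversible and occur in any order. A network reached in this way is \term{final} if no further adoption is possible.

\begin{definition}
A \term{randomly seeded network} has $m$ \term{seeds} and $n$ \term{consumers}. The lists of the consumers are fixed. Each seed independently receives the list $\{t\}$ with probability $\pi_t>0$, where $\sum_t\pi_t=1$. The network is \term{neutral} if $\pi_t=1/k$ for all $t$ and $p(i)=P$ for all consumers $i$.
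\end{definition}

Let $X^t\in\{0,1\}^m$ indicate the seeds that hold $t$, and let $\sigma_t=\sqrt{\pi_t(1-\pi_t)}$. In the neutral case we write $\sigma$. Given the seeding, a product is \term{possible} for a consumer $i$ if $i$ has adopted it in some final network, and \term{unavoidable} if $i$ has adopted it in all of them. Let $N_i$ be the number of products possible for $i$. A unique outcome requires $N_i\le1$ for all $i$.

The next observation underlies the algorithm for the maximum spread in \cite{AM11}.

\begin{lemma}\label{lem:closure}
For every consumer $i$ and product $t$ there is an increasing function $f_{it}:\{0,1\}^m\to\{0,1\}$ such that $t$ is possible for $i$ iff $f_{it}(X^t)=1$. In a neutral network $f_{it}=f_i$ does not depend on $t$. Moreover, there is a final network in which all consumers for whom $t$ is possible have adopted $t$.
\end{lemma}
\begin{proof}
Perform only adoptions of $t$, for as long as possible. The resulting set of adopters of $t$ is determined by $X^t$ and increases with it. By induction along any sequence of adoptions, every adopter of $t$ belongs to this set. Conversely, our sequence can be continued to a final network. \qed
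\end{proof}

The \term{influence} of seed $j$ on an increasing function $f$ of $X^t$ is
\[
\Inf_j(f)=\E[f(X^t)\mid X^t_j=1]-\E[f(X^t)\mid X^t_j=0].
\]

\begin{definition}
A consumer $i$ is \term{$\tau$-leaderless} if $\Inf_j(f_{it})\le\tau$ for all $j$ and $t$. A network is $\tau$-leaderless if all but at most $\tau n$ of its consumers are.
\end{definition}

By Bessel's inequality $\sigma_t^2\sum_j\Inf_j(f_{it})^2\le1$. So a consumer is $O(d^{-1/2})$-leaderless whenever the symmetries of the network that fix it map each seed to at least $d$ different seeds.

\begin{example}\label{ex:poll}
A \term{poll} is a neutral network whose edges go from every seed to every consumer and have weight $1/m$, and whose consumers have a common threshold $\theta$. A product is possible iff at least a fraction $\theta$ of the seeds hold it. All final networks have the same set of adopters, and a consumer with $N_i=1$ has an unavoidable product. For $\theta\in(0,1]$ the influences are binomial point probabilities, so they are $O(m^{-1/2})$.

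If $k=2$, $m$ is odd and $\theta=\frac12$, then everybody adopts and the outcome is unique. If $k=3$ and $\theta=\frac13$, everybody still adopts, but each of the three products is possible with probability close to $\frac12$. Any fixed $\theta>\frac13$ makes adoption unlikely.
\end{example}

We use two standard facts about the cube with a biased product measure \cite[Chapters 8 and 10]{OD14}. \term{Noise with parameter $\lambda$} keeps each bit with probability $\lambda$ and otherwise resamples it, independently for all bits. Let $T_\lambda f(x)$ be the expected value of $f$ on the noisy version of $x$.
\begin{itemize}
\item If the pairs of bits $(x_j,y_j)$ are independent copies of a pair with correlation coefficient $\rho$, then in the respective orthonormal Fourier bases
\begin{equation}\label{eq:fourier}
\E[f(x)g(y)]=\textstyle\sum_{U}\rho^{|U|}\hat f(U)\hat g(U).
\end{equation}
\item (Hypercontractivity.) For every bias and every $\lambda<1$ there is $q\in(2,3]$ such that $\|T_\lambda f\|_q\le\|f\|_2$ for all real functions $f$, in every dimension.
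\end{itemize}

\section{Possible products}\label{sec:possible}

From now on $k\ge3$, unless stated otherwise. Let $R$ be the correlation matrix of $(X^1_j,\dots,X^k_j)$. Thus $R_{st}=-\pi_s\pi_t/(\sigma_s\sigma_t)$ for $s\ne t$. Since $\pi_s+\pi_t<1$, we have $r:=\max_{s\ne t}|R_{st}|<1$.

A function $\psi:\{0,1\}^k\to\mathbb R$ is \term{supermodular} if all its mixed second differences are nonnegative. Every convex function of $\sum_ty_t$ is supermodular. Let $\Phi$ be the standard normal distribution function. For $\psi$ with values in $[0,1]$, a correlation matrix $C$ and $x\in[0,1]^k$, put
\[
J_C(x)=\E\,\psi\bigl(\one[Z_1\le\Phi^{-1}(x_1)],\dots,\one[Z_k\le\Phi^{-1}(x_k)]\bigr),\qquad Z\sim\mathcal N(0,C).
\]
Then $J_C=\psi$ on $\{0,1\}^k$ and $|J_C(x)-J_C(x')|\le\sum_t|x_t-x'_t|$. For the identity matrix, $J_I$ is the multilinear extension of $\psi$. We abbreviate $(f_1(X^1),\dots,f_k(X^k))$ to $F(X)$.

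\begin{theorem}\label{thm:main}
For every $k\ge3$, $\pi$ and $\eps>0$ there is $\tau>0$ such that the following holds for all $m$. Let $f_1,\dots,f_k:\{0,1\}^m\to\{0,1\}$ be increasing, with all influences at most $\tau$, and let $\mu_t=\E f_t(X^t)$. Then for every supermodular $\psi:\{0,1\}^k\to[0,1]$,
\[
J_R(\mu_1,\dots,\mu_k)-\eps\ \le\ \E\,\psi(F(X))\ \le\ J_I(\mu_1,\dots,\mu_k).
\]
\end{theorem}

By Lemma~\ref{lem:closure} this applies to the set of possible products of any $\tau$-leaderless consumer. The upper bound is a familiar consequence of negative dependence. The lower bound is the new part. By the central limit theorem, it is approached as $m\to\infty$ by functions $f_t$ that compare $\sum_jX^t_j$ with a threshold.

The proof rests on two lemmas. Noise is applied to the $km$ bits of $X$ independently, so after it a seed may hold several products or none.

\begin{lemma}\label{lem:noise}
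Let $Y$ be obtained from $X$ by noise with parameter $\lambda\in[0,1]$. For increasing Boolean $f_1,\dots,f_k$ and supermodular $\psi$ with values in $[0,1]$,
\[
0\ \le\ \E\,\psi(F(Y))-\E\,\psi(F(X))\ \le\ \frac{k^2(1-\lambda^2)}{1-r}.
\]
\end{lemma}
\begin{proof}
Let $\mathbf e_t$ denote the unit vectors. Every supermodular $\chi$ satisfies
\[
\chi(y)\ge\chi(0)+\textstyle\sum_ty_t\,(\chi(\mathbf e_t)-\chi(0)),
\]
with equality when $y$ is a unit vector. So among random vectors with marginals $\pi$, a random unit vector minimizes $\E\chi$.

Fix all bits except those of seed $j$. Each $f_t$ is then constant or equal to its remaining bit. Hence $\psi\circ F$ is a supermodular function of the $k$ bits of seed $j$. Replacing the bits of $X$ by those of $Y$, one seed at a time, proves the left inequality. This did not use the bounds on $\psi$.

The second differences of $\psi$ are at most $2$, so $2\sum_{s<t}y_sy_t-\psi(y)$ is supermodular too. The left inequality for this function, together with (\ref{eq:fourier}), gives
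\begin{align*}
\E\,\psi(F(Y))-\E\,\psi(F(X))
&\le2\sum_{s<t}\bigl(\E[f_s(Y^s)f_t(Y^t)]-\E[f_s(X^s)f_t(X^t)]\bigr)\\
&=2\sum_{s<t}\sum_U R_{st}^{|U|}(\lambda^{2|U|}-1)\hat f_s(U)\hat f_t(U).
\end{align*}
For every $d$ we have $r^d(1-\lambda^{2d})\le dr^d(1-\lambda^2)\le(1-\lambda^2)/(1-r)$. The Cauchy--Schwarz inequality completes the proof. \qed
\end{proof}

Monotonicity is essential here. Let $k=3$, let $m$ be odd and let each $f_t$ be the parity function. Then $F(X)$ is never $0$, while $\Pr[F(Y)=0]\to\frac18$ for every fixed $\lambda<1$.

For $0\le\lambda<1$ let $C=\lambda^2R+(1-\lambda^2)I$. This matrix is positive definite, so
\[
K(h):=J_C(\Phi(h_1),\dots,\Phi(h_k))
\]
is a smooth function on $\mathbb R^k$. We denote its partial derivatives by $K_t$ and $K_{st}$.

\begin{lemma}\label{lem:hessian}
Let $\psi$ be supermodular, $x\in(0,1)^k$ and $a\in\mathbb R^k$. Put $h_t=\Phi^{-1}(x_t)$ and $b_t=a_t/\Phi'(h_t)$. Then
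\[
\sum_{s,t}C_{st}\,a_sa_t\,\partial_s\partial_tJ_C(x)\ =\ Q(h,b):=\sum_{s<t}|C_{st}|\,K_{st}(h)\,(b_s-b_t)^2\ \ge\ 0 .
\]
Moreover, $J_C\le J_I$ on $[0,1]^k$.
\end{lemma}
\begin{proof}
The function $K$ is an average of supermodular functions of $h$, so $K_{st}\ge0$ for $s\ne t$.

Fix $t$. For $s\ne t$ write $Z_s=C_{st}Z_t+W_s$, with $W$ independent of $Z_t$. Conditioning on $Z_t$ gives
\[
K_t(h)=\Phi'(h_t)\,H\bigl((h_s-C_{st}h_t)_{s\ne t}\bigr),
\]
where $H(v)$ is the expected increment of $\psi$ in coordinate $t$ when the other coordinates equal $\one[W_s\le v_s]$. Moving $h$ in the direction $(C_{1t},\dots,C_{kt})$ does not change the argument of $H$. As $\Phi''(h_t)=-h_t\Phi'(h_t)$, we obtain $\sum_sC_{st}K_{st}=-h_tK_t$.

By the chain rule, $\partial_s\partial_tJ_C=K_{st}/(\Phi'(h_s)\Phi'(h_t))$ for $s\ne t$, and
\[
\partial_t^2J_C=\frac{K_{tt}+h_tK_t}{\Phi'(h_t)^2}=-\frac{\sum_{s\ne t}C_{st}K_{st}}{\Phi'(h_t)^2}.
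\]
So the quadratic form equals $\sum_t\sum_{s\ne t}C_{st}K_{st}(b_sb_t-b_t^2)$. This is $Q(h,b)$, because $C_{st}\le0$ for $s\ne t$.

Taking $a=\mathbf e_t$ shows that $J_C$ is convex in each variable. It therefore lies below the multilinear function with the same values at the vertices, which is $J_I$. \qed
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:main}.}
The upper bound is the left inequality of Lemma~\ref{lem:noise} with $\lambda=0$.

For the lower bound fix $\lambda\in(0,1)$ and $\eta\in(0,\frac12)$. Obtain $Y$ from $X$, and then $\tilde Y$ from $Y$, by noise with parameter $\lambda$. The standardized bits $\xi_{tj}=(Y^t_j-\pi_t)/\sigma_t$ are bounded, are independent for different $j$, and satisfy $\E\,\xi_{sj}\xi_{tj}=C_{st}$. Define
\[
M_{tj}=\eta+(1-2\eta)\,\E[f_t(\tilde Y^t)\mid Y^t_1,\dots,Y^t_j].
\]
When the seeds of $Y$ are revealed one by one, $M_j=(M_{1j},\dots,M_{kj})$ is a martingale in $[\eta,1-\eta]^k$.

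\smallskip\noindent\emph{The increments are small.}
Let $e_{tj}\in[0,1]$ be the influence of seed $j$ on $f_t$ when the first $j-1$ bits are fixed, viewed as a function of these bits. Then
\[
M_{tj}-M_{t,j-1}=a_{tj}\xi_{tj},\qquad a_{tj}=(1-2\eta)\lambda\sigma_t\,(T_\lambda e_{tj})(Y^t_1,\dots,Y^t_{j-1})\ge0 .
\]
We have $\|e_{tj}\|_2^2\le\E e_{tj}=\Inf_j(f_t)\le\tau$ and $\sigma_t^2\sum_j\|e_{tj}\|_2^2=\Var f_t\le1$. By hypercontractivity, for some $q=q(\pi,\lambda)\in(2,3]$,
\begin{equation}\label{eq:third}
\sum_j\E a_{tj}^3\le\sum_j\|T_\lambda e_{tj}\|_q^q\le\sum_j\|e_{tj}\|_2^q\le\tau^{(q-2)/2}/\sigma_t^2 .
\end{equation}

\noindent\emph{Expansion along the martingale.}
Put $h_{tj}=\Phi^{-1}(M_{tj})$ and $b_{tj}=a_{tj}/\Phi'(h_{t,j-1})$, and write $h_j,b_j$ for the corresponding vectors. Since $J_C$ is linear in $\psi$, its third derivatives on $[\eta,1-\eta]^k$ are bounded in terms of $\pi,\lambda,\eta$. Expand $J_C(M_j)$ around $M_{j-1}$ and condition on the first $j-1$ seeds. The linear term vanishes, and the quadratic term is $\frac12Q(h_{j-1},b_j)$ by Lemma~\ref{lem:hessian}. Summing over $j$ and using (\ref{eq:third}),
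\[
\E J_C(M_m)\ge J_C(M_0)+\tfrac12\,\E\textstyle\sum_jQ(h_{j-1},b_j)-A\tau^{(q-2)/2},
\]
where $A=A(\pi,\lambda,\eta)\ge1$.

\smallskip\noindent\emph{The two ends.}
Given $Y$, the values $f_t(\tilde Y^t)$ are independent, with means within $\eta$ of $M_{tm}$. Also, $\tilde Y$ is obtained from $X$ by noise with parameter $\lambda^2$. So Lemma~\ref{lem:noise} yields
\[
\E\,\psi(F(X))\ge\E J_I(M_m)-k\eta-k^2(1-\lambda^4)/(1-r).
\]
At the other end, $J_C(M_0)\ge J_R(\mu_1,\dots,\mu_k)-k\eta-\omega(\lambda)$, where $\omega(\lambda)=\sup_{\psi,x}|J_C(x)-J_R(x)|$. Coupling $Z\sim\mathcal N(0,R)$ with $\lambda Z+\sqrt{1-\lambda^2}\,G$, for an independent standard normal vector $G$, shows that $\omega(\lambda)\to0$ as $\lambda\to1$. Altogether,
\begin{multline}\label{eq:deficit}
\E\,\psi(F(X))-J_R(\mu_1,\dots,\mu_k)\\
\ge\ \E[J_I(M_m)-J_C(M_m)]+\tfrac12\,\E\textstyle\sum_jQ(h_{j-1},b_j)-\delta,
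\end{multline}
where
\[
\delta=\frac{k^2(1-\lambda^4)}{1-r}+\omega(\lambda)+2k\eta+A\tau^{(q-2)/2}.
\]
Both expectations on the right of (\ref{eq:deficit}) are nonnegative by Lemma~\ref{lem:hessian}. Choose first $\lambda$ and $\eta$, and then $\tau$, so that $\delta\le\eps$. \qed

\section{Adoption versus ambivalence}\label{sec:tradeoff}

We now turn to the market as a whole.

\begin{definition}
For a neutral network we define
\begin{itemize}
\item the \term{adoption} $\alpha$: the expectation of the largest fraction of consumers that have adopted some product in a final network,
\item the \term{reach} $\mu$: the expectation of the largest fraction of consumers that have adopted product $1$ in a final network,
\item the \term{ambivalence} $\beta=\frac1n\sum_i\E\max(N_i-1,0)$.
\end{itemize}
\end{definition}

The reach is the same for all products. It is the expected value of the MAX-ADOPTION problem of \cite{AM11}, counted per consumer. By Lemma~\ref{lem:closure}, $\mu=\frac1n\sum_i\E f_i$.

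In the neutral case $Z\sim\mathcal N(0,R)$ can be written as $Z_t=\sqrt{k/(k-1)}\,(G_t-\bar G)$, where $G_1,\dots,G_k$ are independent standard normal variables with average $\bar G$. Put
\[
\Psi(x)=\Pr\bigl[\min\nolimits_tZ_t\le\Phi^{-1}(x)\bigr].
\]

\begin{lemma}\label{lem:psi}
The function $\Psi$ is concave and $k$-Lipschitz on $[0,1]$. It is strictly increasing and strictly concave on $[0,\frac12]$, with $\Psi(0)=0$ and $\Psi(\frac12)=1$.
\end{lemma}
\begin{proof}
Write $Z_s=-Z_1/(k-1)+W_s$ for $s\ge2$. The vector $W$ is independent of $Z_1$, and its support is the hyperplane $\sum_sW_s=0$. By symmetry, for $h=\Phi^{-1}(x)$,
\[
\Psi'(x)=k\Pr[Z_s>h\text{ for all }s\ge2\mid Z_1=h]=k\Pr\bigl[\min\nolimits_sW_s>kh/(k-1)\bigr].
\]
This is positive and strictly decreasing for $h<0$, and zero for $h\ge0$. Finally, $\Psi(\frac12)=1$ because $\sum_tZ_t=0$. \qed
\end{proof}

We write $\Psi^{-1}:[0,1]\to[0,\frac12]$ for the inverse.

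\begin{theorem}\label{thm:tradeoff}
Fix $k\ge3$.
\begin{enumerate}
\item[(i)] For every $\eps>0$ there is $\tau>0$ such that every neutral $\tau$-leaderless network satisfies
\[
\mu\ge\Psi^{-1}(\alpha)-\eps\qquad\text{and}\qquad\beta\ge k\Psi^{-1}(\alpha)-\alpha-\eps .
\]
\item[(ii)] For every $\alpha^*\in(0,1]$ there are polls with $m\to\infty$ for which $\alpha\to\alpha^*$, $\mu\to\Psi^{-1}(\alpha^*)$ and $\beta\to k\Psi^{-1}(\alpha^*)-\alpha^*$.
\end{enumerate}
\end{theorem}
\begin{proof}
$(i)$ Apply Theorem~\ref{thm:main}, with error $\eps'$, to the supermodular function $\psi(y)=\one[y=0]$. For every $\tau$-leaderless consumer it gives
\begin{equation}\label{eq:node}
\Pr[N_i\ge1]\le\Psi(\E f_i)+\eps' .
\end{equation}
Let $\bar\alpha=\frac1n\sum_i\Pr[N_i\ge1]$. Then $\bar\alpha\ge\alpha$ and $\beta=k\mu-\bar\alpha$. By concavity, $\bar\alpha\le\Psi(\mu)+\eps'+\tau$. As $\Psi^{-1}$ is uniformly continuous, for small $\eps'$ and $\tau$ we get
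\[
\mu\ge\Psi^{-1}(\bar\alpha)-\eps/k\qquad\text{and}\qquad\beta\ge k\Psi^{-1}(\bar\alpha)-\bar\alpha-\eps .
\]
Both right-hand sides are nondecreasing in $\bar\alpha$, since $\Psi$ is $k$-Lipschitz. So we may replace $\bar\alpha$ by $\alpha$.

\noindent$(ii)$ Let $z=\Phi^{-1}(\Psi^{-1}(\alpha^*))$ and take $\theta=1/k-\sigma z/\sqrt m$ in Example~\ref{ex:poll}. Product $t$ is possible iff $(m/k-\sum_jX^t_j)/(\sigma\sqrt m)\le z$. These $k$ variables converge jointly to $Z$, and $\alpha=\bar\alpha$ in a poll. \qed
\end{proof}

In a poll the set of adopters does not depend on the order of adoptions. So the theorem remains true if $\alpha$ is defined by the worst final network instead of the best one. Its endpoint is worth stating separately.

\begin{corollary}\label{cor:half}
For every $k\ge3$ and $\eps>0$ there is $\tau>0$ such that every neutral $\tau$-leaderless network with $\alpha\ge1-\tau$ has $\mu\ge\frac12-\eps$ and $\beta\ge\frac k2-1-\eps$.
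\end{corollary}

The assumption on influences cannot be dropped. If every consumer copies one seed, then $\alpha=1$, $\mu=1/k$ and $\beta=0$.

\section{Optimal networks}\label{sec:optimal}

We next show that polls are essentially the only way to attain the bound, provided that the seeds may be weighted.

\begin{theorem}\label{thm:rigid}
Fix $k\ge3$ and $0<\alpha^*<1$. Let $\mu^*=\Psi^{-1}(\alpha^*)$ and $z=\Phi^{-1}(\mu^*)<0$. Consider a sequence of $\tau$-leaderless consumers $i$ in neutral networks, with $\tau\to0$ and $\Pr[N_i\ge1]\to\alpha^*$. Then $\E f_i\to\mu^*$ iff there are weights $v_j\ge0$, with $\sum_jv_j^2\to1$ and $\max_jv_j\to0$, such that
\[
\Pr\bigl[f_i(X^1)\ne\one[\ell(X^1)\ge0]\bigr]\to0,\qquad\text{where }\ \ell(x)=z+\textstyle\sum_jv_j(x_j-1/k)/\sigma .
\]
\end{theorem}

In this section $\psi(y)=\one[y=0]$, so $K(h)=\Pr[Z_t>h_t\text{ for all }t]$ with $Z\sim\mathcal N(0,C)$. We first make Lemma~\ref{lem:hessian} strict.

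\begin{lemma}\label{lem:strict}
For every compact set $\Omega\subseteq\{h:\sum_th_t<0\}$ there is $\kappa>0$ such that, for all $h\in\Omega$, all $b$ and all $\lambda\in[\frac12,1)$,
\[
Q(h,b)\ge\kappa\textstyle\sum_{s<t}(b_s-b_t)^2\quad\text{and}\quad(J_I-J_C)(\Phi(h_1),\dots,\Phi(h_k))\ge\kappa .
\]
\end{lemma}
\begin{proof}
For $s\ne t$, $K_{st}(h)$ is the density of $(Z_s,Z_t)$ at $(h_s,h_t)$ times
\[
\Pr[Z_u>h_u\text{ for all }u\ne s,t\mid Z_s=h_s,\ Z_t=h_t].
\]
This product is positive for $\lambda<1$. It is also defined and positive for $\lambda=1$: the conditional law then has full support on $\{\sum_{u\ne s,t}Z_u=-h_s-h_t\}$, and $\sum_uh_u<0$. The conditional law depends continuously on $(\lambda,h)$ and the event is open, so the product is lower semicontinuous. Hence it is bounded away from $0$ on $[0,1]\times\Omega$. This gives the first claim.

Plackett's identity \cite{Pla54} states that $\partial K/\partial C_{st}=K_{st}$ for $s<t$. So the derivative of $K$ with respect to $\lambda^2$ is $-\sum_{s<t}K_{st}/(k-1)$. Integrating from $0$ gives the second claim. \qed
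\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:rigid}.}
$(\Leftarrow)$ By the central limit theorem, $\ell(X^1)$ converges to $\mathcal N(z,1)$.

\smallskip\noindent$(\Rightarrow)$
We use the proof of Theorem~\ref{thm:main} with all $k$ functions equal to $f_i$. The idea is that near-equality forces the coefficients $b_{tj}$ to be almost the same for all $t$. Since $b_{tj}$ depends only on $Y^t$, they must then be almost deterministic.

Let $\lambda\to1$ and $\eta\to0$ so slowly that $\delta\to0$. Then $h_{t0}\to z$, the bound (\ref{eq:third}) tends to $0$, and so do both expectations on the right of (\ref{eq:deficit}). Define
\[
S_{tj}=\sum_{l\le j}b_{tl}^2,\qquad c_{tj}=e^{-S_{tj}/2}\,b_{tj},\qquad L_{tj}=h_{t0}+\sum_{l\le j}c_{tl}\xi_{tl}.
\]
Each $c_{tj}$ is a function of $Y^t_1,\dots,Y^t_{j-1}$. Comparison with $\int e^{-x}dx$ gives
\begin{equation}\label{eq:tail}
\textstyle\sum_{l>j}c_{tl}^2\le e^{-S_{tj}}\le1\qquad(0\le j\le m).
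\end{equation}
Thus $L_{tj}$ is a martingale with variance at most $1$.

Fix a large $B$ and let $\Omega=\{h:\max_t|h_t|\le B,\ \sum_th_t\le kz/2\}$. Eventually $h_0\in\Omega$. Let $\nu$ be the first $j$ with $h_j\notin\Omega$, and let $\nu=m$ if there is none. We write $o_p(1)$ for terms that tend to $0$ in probability while $B$ is fixed.

\smallskip\noindent\emph{Step 1. The coefficients agree up to time $\nu$.}
For $j\le\nu$ we have $b_{tj}\le a_{tj}/\Phi'(B)$. So $\sum_j\E a_{tj}^2\le1$, inequality (\ref{eq:third}) and Lemma~\ref{lem:strict} give, respectively,
\begin{equation}\label{eq:aligned}
\E S_{t\nu}\le\Phi'(B)^{-2},\qquad\E\sum_{j\le\nu}b_{tj}^3\to0,\qquad\E\sum_{j\le\nu}(b_{sj}-b_{tj})^2\to0 .
\end{equation}
By the Cauchy--Schwarz inequality, $\max_{j\le\nu}|S_{sj}-S_{tj}|=o_p(1)$. Hence $\sum_{j\le\nu}(c_{sj}-c_{tj})^2=o_p(1)$. This sum is bounded by (\ref{eq:tail}), so
\begin{equation}\label{eq:c}
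\E\textstyle\sum_{j\le\nu}(c_{sj}-c_{tj})^2\to0 .
\end{equation}

\noindent\emph{Step 2. Linearization.}
By (\ref{eq:third}), $\max_ja_{tj}=o_p(1)$. On the event that this maximum is small, Taylor's formula for $\Phi^{-1}$ gives, for $j\le\nu$,
\[
h_{tj}-h_{t,j-1}=b_{tj}\xi_{tj}+\tfrac12h_{t,j-1}b_{tj}^2\xi_{tj}^2+O_B(b_{tj}^3).
\]
Therefore the $j$-th increment of $e^{-S_{tj}/2}h_{tj}$ equals
\[
c_{tj}\xi_{tj}+\tfrac12e^{-S_{tj}/2}h_{t,j-1}b_{tj}^2(\xi_{tj}^2-1)+O_B(b_{tj}^3).
\]
The middle terms are martingale differences. Their total variance up to time $\nu$ is $O_B(\E\sum_{j\le\nu}b_{tj}^4)$, which tends to $0$ by (\ref{eq:aligned}) and $b_{tj}\le1/\Phi'(B)$. Thus
\begin{equation}\label{eq:linear}
e^{-S_{t\nu}/2}h_{t\nu}=L_{t\nu}+o_p(1).
\end{equation}
As $S_{t\nu}$ and $L_{t\nu}$ are bounded in probability, Step 1 also gives $h_{t\nu}=e^{S_{1\nu}/2}L_{t\nu}+o_p(1)$.

\smallskip\noindent\emph{Step 3. Little happens after time $\nu$.}
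The $j$-th increment of the martingale $\sum_tL_{tj}$ has conditional variance
\[
\frac{\lambda^2}{k-1}\sum_{s<t}(c_{sj}-c_{tj})^2+(1-\lambda^2)\sum_tc_{tj}^2 .
\]
By (\ref{eq:tail}) and (\ref{eq:c}), $\sum_tL_{t\nu}=kz+o_p(1)$. Since $z<0$, Step 2 gives $\sum_th_{t\nu}\le kz+o_p(1)$.

The second claim of Lemma~\ref{lem:strict} shows that $\Pr[h_m\in\Omega]\to0$. So with probability tending to $1$ we have $h_\nu\notin\Omega$, and by the previous paragraph the violated condition is $\max_t|h_{t\nu}|\le B$.

From here on, the constants in $O(\cdot)$ depend only on $k$ and $z$. By Chebyshev's inequality, $\max_t|L_{t\nu}|\le\sqrt B$ except with probability $O(1/B)$. Since some $|h_{t\nu}|$ exceeds $B$, Steps 1 and 2 imply
\begin{equation}\label{eq:clock}
\Pr\bigl[e^{S_{t\nu}}\ge B/2\text{ for all }t\bigr]\ge1-O(1/B)-o(1).
\end{equation}
Together with (\ref{eq:tail}) this yields
\begin{equation}\label{eq:after}
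\E\textstyle\sum_{j>\nu}c_{tj}^2\le O(1/B)+o(1).
\end{equation}

\noindent\emph{Step 4. The coefficients are almost deterministic.}
The $c_{tj}$ do not depend on $B$. So (\ref{eq:c}) and (\ref{eq:after}) give $\E\sum_j(c_{1j}-c_{2j})^2\to0$. By (\ref{eq:fourier}), a function of $Y^1$ and a function of $Y^2$ have correlation at most $r\le\frac12$. Hence $\E(c_{1j}-c_{2j})^2\ge\frac12\Var c_{1j}$. Put $v_j=\E c_{1j}\ge0$. Then $\E\sum_j(c_{1j}-v_j)^2\to0$, and by (\ref{eq:after})
\begin{equation}\label{eq:ell}
\E\bigl(L_{1\nu}-\ell(Y^1)\bigr)^2\le O(1/B)+o(1).
\end{equation}

Let $\bar b=\max_{j\le\nu}b_{1j}$, so that $\E\bar b\to0$ by (\ref{eq:aligned}). We have
\[
e^{-\bar b^2}(1-e^{-S_{1\nu}})\le\sum_jc_{1j}^2\le1\quad\text{and}\quad v_j\le\E\bar b+\Bigl(\E\sum_{l>\nu}c_{1l}^2\Bigr)^{1/2}.
\]
As $B$ is arbitrary, (\ref{eq:clock}) and (\ref{eq:after}) give $\sum_jv_j^2\to1$ and $\max_jv_j\to0$. In particular $\ell(Y^1)$ converges to $\mathcal N(z,1)$.

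\smallskip\noindent\emph{Step 5. Conclusion.}
Outside an event of probability $O(B^{-1/4})+o(1)$ we have $|\ell(Y^1)|\ge3B^{-1/4}$ and, by (\ref{eq:linear}), (\ref{eq:clock}) and (\ref{eq:ell}),
\[
|e^{-S_{1\nu}/2}h_{1\nu}-\ell(Y^1)|\le2B^{-1/4}\quad\text{and}\quad e^{S_{1\nu}}\ge B/2 .
\]
In that case $h_{1\nu}$ has the sign of $\ell(Y^1)$ and $|h_{1\nu}|\ge B^{1/4}/\sqrt2$. Given the first $\nu$ seeds of $Y$, the probability that $f_i(\tilde Y^1)=1$ is within $\eta$ of $\Phi(h_{1\nu})$. Letting $B$ grow, we conclude that
\[
\Pr\bigl[f_i(\tilde Y^1)\ne\one[\ell(Y^1)\ge0]\bigr]\to0 .
\]
Finally, $\E(\ell(Y^1)-\ell(\tilde Y^1))^2\le2(1-\lambda)\to0$ and the limit law has no atom at $0$. So we may replace $Y^1$ by $\tilde Y^1$, which has the same law as $X^1$. \qed

\medskip
The theorem carries over to whole markets. Suppose that neutral $\tau$-leaderless networks satisfy $\tau\to0$, $\alpha\to\alpha^*\in(0,1)$ and $\mu\to\mu^*$. By (\ref{eq:node}), all but $o(n)$ consumers satisfy
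\[
\Pr[N_i\ge1]-o(1)\le\Psi(\E f_i)\le\alpha^*+\Psi'(\mu^*)(\E f_i-\mu^*).
\]
Averaging over $i$ shows that both inequalities are asymptotically tight for all but $o(n)$ consumers. By strict concavity, these consumers have $\E f_i\to\mu^*$ and $\Pr[N_i\ge1]\to\alpha^*$, so Theorem~\ref{thm:rigid} applies to them.

\section{Unavoidable products}\label{sec:unavoidable}

The choice of a consumer is determined by the seeding exactly when some product is unavoidable for it. Let $u_k(\tau)$ be the supremum, over neutral $\tau$-leaderless networks with $k$ products, of the expected fraction of such consumers. Let $u_k=\lim_{\tau\to0}u_k(\tau)$.

\begin{theorem}\label{thm:e}
We have $u_2=1$, $u_k<1$ for every $k\ge3$, and $\lim_{k\to\infty}u_k=1/e$.
\end{theorem}
\begin{proof}
Example~\ref{ex:poll} gives $u_2=1$. A consumer with an unavoidable product adopts it and has $N_i=1$. So if the expected fraction of such consumers is $1-\gamma$, then $\alpha\ge1-\gamma$ and $\beta\le(k-1)\gamma$. For $k\ge3$ and small $\gamma$ and $\tau$ this contradicts Corollary~\ref{cor:half}.

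For the limit, let $G$ and $Z$ be as in Section~\ref{sec:tradeoff}. Put $N_G(h)=|\{t:G_t\le h\}|$ and $N_Z(h)=|\{t:Z_t\le h\}|$. We have
\[
\one[N_i=1]=\max(2-N_i,0)-2\cdot\one[N_i=0],
\]
which is a difference of convex functions of $N_i$. Apply the upper bound of Theorem~\ref{thm:main} to half of the first term, and the lower bound to $\one[N_i=0]$. For a $\tau$-leaderless consumer and $h=\Phi^{-1}(\E f_i)$ we get
\begin{multline}\label{eq:exactly}
\Pr[N_i=1]\le\Pr[N_G(h)=1]\\+2\bigl(\Pr[N_G(h)=0]-\Pr[N_Z(h)=0]\bigr)+2\eps .
\end{multline}
Since $N_G(h)$ is binomial, the first term is at most $(1-1/k)^{k-1}$, with equality when $\Phi(h)=1/k$.

Now let $k\to\infty$ and put $h^*=\Phi^{-1}((\log k)/k)$. With probability tending to $1$, $\max_t|Z_t-G_t|\le k^{-1/3}$. For $h\le h^*$, the expected number of $G_t$ within $k^{-1/3}$ of $h$ is at most
\[
2k^{2/3}\,\Phi'(h^*+k^{-1/3})=O(k^{-1/3}\log^{3/2}k).
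\]
So $\Pr[N_G(h)\ne N_Z(h)]\to0$ uniformly for $h\le h^*$. For $h>h^*$, the probabilities that $N_G(h)=0$ and that $N_Z(h)=0$ are at most their values at $h^*$, which tend to $0$. Thus the bracket in (\ref{eq:exactly}) tends to $0$ uniformly in $h$, and $\limsup u_k\le1/e$.

Conversely, polls with reach tending to $1/k$ show that $u_k\ge\Pr[N_Z(\Phi^{-1}(1/k))=1]$. By the above, this tends to $1/e$. \qed
\end{proof}

\section{Networks with opinion leaders}\label{sec:leaders}

Without any assumption on influences, the comparison still holds after conditioning on a bounded set of seeds.

\begin{theorem}\label{thm:leaders}
For every $k\ge3$, $\pi$ and $\eps>0$ there is $D$ such that every consumer $i$ of every randomly seeded network has a set $\Lambda$ of at most $D$ seeds with the following property. Let $\mu_t^\Lambda=\E[f_{it}(X^t)\mid(X^t_j)_{j\in\Lambda}]$. Then for every supermodular $\psi:\{0,1\}^k\to[0,1]$,
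\[
\E\,\psi\bigl(f_{i1}(X^1),\dots,f_{ik}(X^k)\bigr)\ge\E J_R(\mu_1^\Lambda,\dots,\mu_k^\Lambda)-\eps .
\]
\end{theorem}
\begin{proof}
Take $\tau$ from Theorem~\ref{thm:main} for the error $\eps/2$, and start with $\Lambda=\emptyset$. Call an assignment of products to $\Lambda$ \emph{bad} if, after fixing it, some seed has influence greater than $\tau$ on some $f_{it}$. While the bad assignments have total probability above $\eps/2$, add to $\Lambda$ one such seed for each of them.

A round adds at most $k^{|\Lambda|}$ seeds. It increases $\sum_t\E(\mu_t^\Lambda)^2$ by at least $\frac\eps2\tau^2\min_t\sigma_t^2$, because revealing a seed of influence above $\tau$ contributes a conditional variance of at least $\sigma_t^2\tau^2$. That sum never exceeds $k$. So the process stops with $|\Lambda|$ bounded in terms of $\pi$ and $\eps$.

Now apply Theorem~\ref{thm:main} conditionally on each assignment that is not bad. The bad ones cost at most $\eps/2$. \qed
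\end{proof}

By the central limit theorem, $\E J_R(\mu_1^\Lambda,\dots,\mu_k^\Lambda)$ is the limiting value for a two-step rule. The support for a product among the leaders in $\Lambda$ sets a quota, and the product is possible if it meets this quota among a large number of other seeds.

\section{Conclusions and future work}

For neutral randomly seeded networks without influential seeds, we have determined the least ambivalence that a given level of adoption requires. With three or more products no pattern of communication among the consumers improves on a poll of the seeds. At intermediate levels of adoption, the optimal networks are those that imitate weighted polls.

Three questions remain open. First, our $\tau$ depends on $k$, and it would be useful to know whether Corollary~\ref{cor:half} holds with the same influence bound for all $k$ when adoption is certain. Second, Theorem~\ref{thm:rigid} does not cover $\alpha^*=1$, where Lemma~\ref{lem:strict} no longer applies. Third, we have not determined $u_k$ for any fixed $k\ge3$. The indicator of $N_i\ne1$ is not supermodular, so Theorem~\ref{thm:main} does not tell us whether polls are optimal for it as well.

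\end{document}
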